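\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\mass}{\mathsf{m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Averaging and ADMM in diameter time with linear updates over random directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

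\begin{document}
\maketitle

\begin{abstract}
We study $n$ agents placed at random on a two-dimensional torus and joined by short directed links with no preferred direction. The model covers unequal broadcast ranges, directional antennas, and networks in which every link is one-way. An agent observes only the sum of the messages that reach it. We show that if the mean degree is at least of order $\log^4 n$, then with high probability a linear update computes the balancing weights and the average to accuracy $\epsilon$ in $O(D\log(n/\epsilon))$ rounds, where $D$ is the diameter. Every method needs $D$ rounds, while bounds based on the spectral gap give order $D^2$. With this update, distributed ADMM solves smooth, strongly convex problems of condition number $\kappa$ in $O(D\sqrt\kappa\log(n\kappa)\log(1/\epsilon))$ rounds. The main step is to prove that the resolvent of the balanced network is almost symmetric at every scale larger than the length of a link.
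\end{abstract}

\section{Introduction}

Consider $n$ agents that wish to solve
\begin{equation}\label{P1}\tag{P1}
\min_{x\in\R^m}\ \sum_{i=1}^n f_i(x),
\end{equation}
where only agent $i$ knows $f_i$ and messages travel along the links of a directed graph. The Alternating Direction Method of Multipliers (ADMM) reduces \eqref{P1} to local minimizations and one network-wide average per iteration. Its communication cost is therefore set by the cost of averaging.

Several versions of ADMM are available for directed graphs. They average by push-sum \cite{khatana}, by finite-time ratio consensus \cite{jiang}, or by a fixed number of approximate consensus steps \cite{rokade,yi}. Our starting point is the method of Rokade and Kalaimani \cite{rokade}. It uses the balancing weights of \cite{makhdoumi}, so its consensus updates are linear and need only the sum of the incoming messages. It is motivated by, and tested on, randomly placed sensors with unequal broadcast ranges. Its guarantee, however, involves an unquantified contraction factor, and its weights are initialized at values exponentially small in the diameter $D$. This leaves open how fast linear updates can be on the networks for which they were proposed.

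For undirected networks the answer is known. A random geometric graph has a spectral gap of order $D^{-2}$ \cite{boyd}, and Chebyshev acceleration reduces the averaging time to order $D$ \cite{scaman}. Acceleration relies on the symmetry of the weight matrix. For general directed graphs, Liang et al.\ \cite{liang} give nearly matching upper and lower bounds that are proportional to the inverse gap, with no square root. Their bounds also involve the skewness of the stationary distribution, which can be exponential in $n$. For directed geometric graphs, Hashimoto et al.\ \cite{hashimoto} identify the limit of this distribution under an equicontinuity hypothesis. In the plane they need degrees much larger than $\sqrt{n\log n}$. We know of no earlier result that gives accelerated averaging on such graphs.

We show that randomness restores enough symmetry for full acceleration. The contributions are the following.
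\begin{itemize}
\item For a general class of random directed networks with mean degree at least a constant times $\log^2 n$, we prove that the balancing weights are equal up to constant factors and that the resolvent of the balanced Laplacian is almost symmetric (Theorem \ref{thm:network}).
\item We give a linear update with momentum of fractional order. When the mean degree is at least of order $\log^4 n$, it finds the weights and the average in $O(D\log(n/\epsilon))$ rounds (Theorem \ref{thm:average}). This is optimal up to the logarithm. It uses no identifiers, positions or bidirectional links.
\item We deduce an ADMM algorithm whose number of rounds is $D\sqrt\kappa$ up to logarithms (Theorem \ref{thm:admm}).
\end{itemize}

We borrow several ideas. Bounding the effect of a local change and then applying a concentration inequality is the method of quantitative homogenization for reversible walks \cite{gloria}. Stream functions are a standard tool for incompressible drifts \cite{fannjiang}. In both settings the invariant measure is known in advance. Here it is an unknown function of the whole network, as for the walks that \cite{bricmont} treats by renormalization in dimensions above two. Our update is a semi-iterative method in the sense of \cite{eiermann}, built from fractional differences \cite{lubich}.

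Section \ref{sec:problem} describes the model and Section \ref{sec:alg} the algorithm. Section \ref{sec:main} states the results and outlines their proofs. Examples and concluding remarks follow in Sections \ref{sec:examples} and \ref{sec:conclusion}. The appendix contains the full proofs.

\medskip\noindent\textbf{Notation:} Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, $\one$ for the all-ones vector, and $\Pi=\one\one^T/n$. Positive constants $c,C$ depend only on the link rule and type distribution defined below, and may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$.

\section{Problem Formulation}\label{sec:problem}

Agent $i$ has a position $\xi_i$, uniform on $\R^2/\mathbb Z^2$, and a \emph{type} $\tau_i$ drawn from a probability space $(\mathcal T,P_0)$. All these variables are independent. A type may encode a range, an antenna orientation or a frequency band. Fix a measurable \emph{link rule} $\Lambda:\R^2\times\mathcal T^2\to\{0,1\}$ and a length $r>0$. For $i\ne j$, agent $j$ hears agent $i$, written $i\to j$, if
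\[
\Lambda\big((\xi_j-\xi_i)/r,\tau_i,\tau_j\big)=1,
\]
where $\xi_j-\xi_i$ is the shortest displacement. Define $\Lambda^{(1)}=\Lambda$ and
\[
\Lambda^{(l+1)}(\xi,\tau,\tau')=\iint \Lambda(\xi'',\tau,\tau'')\,\Lambda^{(l)}(\xi-\xi'',\tau'',\tau')\,d\xi''\,P_0(d\tau'').
\]

\begin{assum}\label{as:network}
The link rule has three properties.
\begin{enumerate}
\item[(a)] \emph{Short links:} $\Lambda(\xi,\tau,\tau')=0$ if $\|\xi\|>1$.
\item[(b)] \emph{No preferred direction:} there is a $P_0$-preserving map $\iota:\mathcal T\to\mathcal T$ with $\Lambda(-\xi,\iota\tau,\iota\tau')=\Lambda(\xi,\tau,\tau')$.
\item[(c)] \emph{Local reachability:} there are $\ell\ge2$ and $c_0\in(0,1]$ such that $\Lambda^{(\ell)}(\xi,\tau,\tau')\ge c_0$ for all $\tau,\tau'$ and all $\|\xi\|\le c_0$.
\end{enumerate}
\end{assum}

The mean degree is of order $N:=nr^2$. Let $d_i$ be the out-degree of agent $i$. For positive weights $w\in\R^n$, define the Laplacian $\Lap(w)$ by
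\[
(\Lap(w)u)_i=d_iw_iu_i-\sum_{j\to i}w_ju_j.
\]
Multiplication by $\Lap(w)$ takes one \emph{round}: each agent $j$ broadcasts $w_ju_j$, and each agent receives the sum of the broadcasts that it hears. We always have $\one^T\Lap(w)=0$. The weights are \emph{balancing} if also $\Lap(w)\one=0$. A strongly connected graph has unique balancing weights $w^*$ with $\sum_id_iw_i^*=n$. We put $p_i^*=d_iw_i^*$ and $\Lap=\Lap(w^*)$. Then $p^*/n$ is the stationary distribution of the simple random walk on the graph.

\begin{assum}\label{as:f}
Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We put $\kappa=L/\mu$.
\end{assum}

For a matrix $X\in\R^{n\times m}$ with rows $x_i$, let $f(X)=\sum_if_i(x_i)$. Let $X^*$ have every row equal to the solution of \eqref{P1}, and let $A^*=-\nabla f(X^*)$, so that $\Pi A^*=0$.

\section{Algorithm}\label{sec:alg}

We keep the outer iteration of \cite{rokade} and replace its inner loop. The iterates $X^k,Y^k,A^k$ have rows $x_i^k,y_i^k,a_i^k$.

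\medskip\noindent\textbf{The $X$ and $A$ update steps:} For a penalty $\rho>0$, these are the local operations
\begin{align}
x_i^{k+1}&=\argmin_x\ f_i(x)+(a_i^k)^Tx+\tfrac\rho2\|x-y_i^k\|^2,\label{eq:x}\\
a_i^{k+1}&=a_i^k+\rho(x_i^{k+1}-y_i^{k+1}).\label{eq:a}
\end{align}

\noindent\textbf{The $Y$ update step:} Fix $h,\eta,\alpha,\delta\in(0,1/2]$, and set
\[
\sigma=1-\delta,\qquad\bar\eta=1-\eta,\qquad\gamma=\frac{\delta^{2-\alpha}}{\sigma(1-\bar\eta\sigma)}.
\]
Define numbers $\beta_j$ by the power series
\[
\beta(s):=(1-\sigma s)^{2-\alpha}-\gamma\sigma s(1-\bar\eta\sigma s)=1-\sum_{j\ge1}\beta_js^j.
\]
The choice of $\gamma$ gives $\beta(1)=0$. Given weights $w$ and an input $\zeta(0)$, the agents set $\zeta(-1)=0$ and compute, for $b=0,\dots,B-1$,
\begin{equation}\label{eq:inner}
\zeta(b+1)=\zeta(0)+\sum_{j=1}^{b}\beta_j\big(\zeta(b+1-j)-\zeta(0)\big)-\sigma h\Lap(w)\big(\zeta(b)-\bar\eta\sigma\zeta(b-1)\big).
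\end{equation}
Each step takes one round. The output is $\zeta(B)=q_B(h\Lap(w))\zeta(0)$, where $q_B$ is a polynomial with $q_B(0)=1$. Algorithm \ref{alg} uses \eqref{eq:inner} twice per iteration, first to refine the weights and then to average.

\begin{algorithm}[ht]
\caption{ADMM with fractional momentum}\label{alg}
\begin{algorithmic}
\STATE Set $X^0=Y^0=A^0=0$, $p^0=\one$ and $w_i^0=1/d_i$.
\FOR{$k=0,1,\dots$}
\STATE Obtain $X^{k+1}$ from \eqref{eq:x}.
\STATE Obtain $p^{k+1}=q_B(h\Lap(w^0))p^k$ from \eqref{eq:inner}, and set $w_i^{k+1}=w_i^0p_i^{k+1}$.
\STATE Obtain $Y^{k+1}=W_kX^{k+1}$ from \eqref{eq:inner}, where $W_k:=q_B(h\Lap(w^{k+1}))$.
\STATE Obtain $A^{k+1}$ from \eqref{eq:a}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{rem}
The coefficients in \eqref{eq:inner} will depend on $n$, $r$ and the model, but not on the realized graph. No agent divides by an iterate. As written, \eqref{eq:inner} stores $B$ vectors per agent. In exact arithmetic a constant number suffices, since $q_B$ splits into real factors of degree at most two.
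\end{rem}

\section{Main Result}\label{sec:main}

Let
\[
\theta=\frac{\log n}{\sqrt N},\qquad T_\lambda=\lambda(\lambda I+\Lap)^{-1}\quad(\lambda>0).
\]
The matrix $T_\lambda$ describes mixing over about $1/\lambda$ rounds.

\begin{thm}\label{thm:network}
Under Assumption \ref{as:network}, there are constants $c,C$ with the following property. If $r\le c$ and $N\ge C\log^2n$, then with probability at least $1-n^{-2}$:
\begin{enumerate}
\item[(a)] the graph is strongly connected, $D\asymp1/r$, and $d_i\asymp N$ and $p_i^*\asymp1$ for all $i$;
\item[(b)] $u^T\Lap u\gtrsim r^2\|u\|^2$ for all $u\perp\one$;
\item[(c)] $\|T_\lambda-T_\lambda^T\|_2\lesssim\theta+\sqrt\lambda$ for all $\lambda>0$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:average}
There are constants $h,\eta,c_*,C_*,C$, depending only on the model, with the following property. Let $N\ge C\log^2n$, $\alpha=C_*\theta$ and $\delta=c_*r^{1+\alpha}$. On the event of Theorem \ref{thm:network}, if $0<\epsilon\le1/2$ and
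\begin{equation}\label{eq:B}
B\ge Cr^{-1-\alpha}\log(n/\epsilon),
\end{equation}
then for all $k\ge0$,
\[
\|W_k-\Pi\|_2\le\epsilon,\qquad\|W_k\one-\one\|\le\epsilon\,4^{-k}\sqrt n.
\]
In particular, averaging to accuracy $\epsilon$ takes $O(D^{1+C_*\theta}\log(n/\epsilon))$ rounds, including the computation of the weights. If $N\ge\log^4n$, this is $O(D\log(n/\epsilon))$.
\end{thm}

\begin{thm}\label{thm:admm}
In the setting of Theorem \ref{thm:average}, let Assumption \ref{as:f} hold. Take $\rho=\sqrt{\mu L}$ and $B=\lceil Cr^{-1-\alpha}\log(n\kappa)\rceil$. Then for all $k\ge0$,
\[
\max\Big\{\|X^{k+1}-X^*\|,\ \frac{\|A^k-A^*\|}\rho\Big\}\le\Big(1-\frac1{4\sqrt\kappa}\Big)^k\Big(2\|X^*\|+\frac{\|A^*\|}\rho\Big).
\]
If $N\ge\log^4n$, this bound falls by a factor $\epsilon$ in $O(D\sqrt\kappa\log(n\kappa)\log(1/\epsilon))$ rounds.
\end{thm}

\begin{rem}
Fewer than $D$ rounds do not let every input reach every agent. For optimization, $D\sqrt\kappa\log(1/\epsilon)$ is the order of the black-box lower bound in \cite{scaman}, which already applies to undirected networks. The event in Theorem \ref{thm:network} depends only on the graph, so the functions $f_i$ may be chosen after the graph is drawn.
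\end{rem}

\begin{rem}
Parts (a) and (b) of Theorem \ref{thm:network} alone would give an averaging time of order $D^2$. The order in (b) is exact, as a slowly varying cosine of the position shows. The improvement to $D$ comes from (c).
\end{rem}

The proof proceeds as follows. We cut the torus into cells and regard the balancing weights as a circulation between cells, described by a stream function. If the weights and the stream function are bounded, an energy estimate shows that they are insensitive to any single agent. They then concentrate, and satisfy a better bound than the one assumed. To remove the circularity, we start with a very large number of agents and delete them one at a time. The same sensitivity estimate shows that the inverse Laplacian, observed on cells, is close to its mean in operator norm. This mean is symmetric by Assumption \ref{as:network}(b), which gives Theorem \ref{thm:network}(c). Small eigenvalues $z$ therefore lie within an angle $O(\theta+\sqrt{|z|})$ of the real axis. The parameters $\alpha$ and $\eta$ widen the stability region of \eqref{eq:inner} by these two amounts.

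\section{Examples}\label{sec:examples}

We check Assumption \ref{as:network} for three networks. Part (a) is immediate in each case.

\subsection{Unequal broadcast ranges}
Let $\tau_i$ have any distribution on $[1/2,1]$, and let $i\to j$ if $\|\xi_j-\xi_i\|\le\tau_ir$. This is the sensor network of \cite{rokade}, placed on the torus. Part (b) holds with $\iota$ the identity, and (c) holds with $\ell=2$.

\subsection{Directional antennas}
Let each agent transmit into a sector of radius $r$, with a fixed opening angle and a uniformly random orientation, as in \cite{diaz}. Rotation by $\pi$ gives (b). Part (c) holds with $\ell=2$, because a relay near the sender points at the receiver with a fixed positive probability.

\subsection{Networks without bidirectional links}
In the first example, agents with identifiers could discard the one-way links and use an undirected method. The theorems also cover networks where this is impossible. Let $\tau_i$ be uniform on $\mathbb Z_5$, and let $i\to j$ if $\|\xi_j-\xi_i\|\le r$ and $\tau_j-\tau_i\in\{1,2\}$. No link has a reverse link. Part (b) holds with $\iota$ the identity. Part (c) holds with $\ell=4$, since the sums $4,\dots,8$ cover all residues modulo $5$.

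\section{Conclusion}\label{sec:conclusion}

On random planar networks with polylogarithmic degree and no preferred direction, linear updates average in diameter time up to a logarithm. ADMM then needs the same number of rounds as on an undirected network, again up to a logarithm. The results are asymptotic: we have not optimized the constants, and we report no simulations. The proof uses the translation invariance of the torus and does not cover regions with a boundary. We also do not know whether diameter time remains possible at the connectivity threshold $N\asymp\log n$.

\begin{thebibliography}{99}\small
\bibitem{rokade} K. Rokade and R. K. Kalaimani. Distributed ADMM with linear updates over directed networks. arXiv:2010.10421.
\bibitem{khatana} V. Khatana and M. V. Salapaka. DC-DistADMM: ADMM algorithm for constrained optimization over directed graphs. arXiv:2003.13742.
\bibitem{jiang} W. Jiang and T. Charalambous. Fully distributed alternating direction method of multipliers in digraphs via finite-time termination mechanisms. arXiv:2107.02019.
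\bibitem{yi} D. Yi and N. M. Freris. Distributed optimization on directed graphs based on inexact ADMM with partial participation. arXiv:2210.17241.
\bibitem{makhdoumi} A. Makhdoumi and A. Ozdaglar. Graph balancing for distributed subgradient methods over directed graphs. \emph{IEEE CDC}, 2015.
\bibitem{boyd} S. Boyd, A. Ghosh, B. Prabhakar and D. Shah. Randomized gossip algorithms. \emph{IEEE Trans. Inform. Theory}, 52, 2006.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. \emph{ICML}, 2017.
\bibitem{liang} L. Liang, X. Huang, R. Xin and K. Yuan. Understanding the influence of digraphs on decentralized optimization: effective metrics, lower bound, and optimal algorithm. arXiv:2312.04928.
\bibitem{hashimoto} T. B. Hashimoto, Y. Sun and T. S. Jaakkola. Metric recovery from directed unweighted graphs. arXiv:1411.5720.
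\bibitem{gloria} A. Gloria and F. Otto. An optimal variance estimate in stochastic homogenization of discrete elliptic equations. \emph{Ann. Probab.}, 39, 2011.
\bibitem{fannjiang} A. Fannjiang and G. Papanicolaou. Diffusion in turbulence. \emph{Probab. Theory Related Fields}, 105, 1996.
\bibitem{bricmont} J. Bricmont and A. Kupiainen. Random walks in asymmetric random environments. \emph{Comm. Math. Phys.}, 142, 1991.
\bibitem{eiermann} M. Eiermann, W. Niethammer and R. S. Varga. A study of semiiterative methods for nonsymmetric systems of linear equations. \emph{Numer. Math.}, 47, 1985.
\bibitem{lubich} C. Lubich. Discretized fractional calculus. \emph{SIAM J. Math. Anal.}, 17, 1986.
\bibitem{diaz} J. D\'iaz, J. Petit and M. Serna. A random graph model for optical networks of sensors. \emph{IEEE Trans. Mobile Comput.}, 2, 2003.
\bibitem{paulin} D. Paulin, L. Mackey and J. A. Tropp. Efron--Stein inequalities for random matrices. \emph{Ann. Probab.}, 44, 2016.
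\bibitem{giselsson} P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. \emph{IEEE Trans. Automat. Control}, 62, 2017.
\end{thebibliography}

\appendix
\section*{APPENDIX}

\section{Some intermediate results}

Throughout, $r$ is small and $N\ge C\log^2n$ with $C$ large. Cut the torus into $M^2$ equal square \emph{cells}, where $M=\lceil4/(c_0r)\rceil$. We regard the cells as the vertices of the lattice $\mathbb Z_M^2$. Points in equal or adjacent cells are within distance $c_0r$, and a link spans $O(1)$ cells. The word \emph{near} means within $O(1)$ cells, where the constant may grow from line to line.

\subsection{Regular configurations}

A \emph{configuration} is a finite set of agents with their positions and types. It is \emph{regular} if, for suitable constants $c_1,C_1$,
\begin{itemize}
\item every cell contains between $c_1N$ and $C_1N$ agents;
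\item for all agents $i,j$ in equal or adjacent cells, including $i=j$, there are at least $c_1N^{\ell-1}$ directed walks of length $\ell$ from $i$ to $j$.
\end{itemize}
A regular configuration is strongly connected and has $D\asymp1/r$. It has $d_i\asymp N$, because there are at most $d_i(CN)^{\ell-2}$ walks of length $\ell$ from $i$ to $i$.

\begin{lem}\label{lem:regular}
A random configuration of $n$ or $n-1$ agents is regular with probability at least $1-Cn^2e^{-cN}$.
\end{lem}
\begin{proof}
The cell counts follow from Chernoff's bound. Condition on agents $i,j$ in equal or adjacent cells, and split the others into $\ell-1$ groups of nearly equal size. Let $Z_t$ be the sum of $\Lambda^{(\ell-t)}((\xi_j-\xi_{i_t})/r,\tau_{i_t},\tau_j)$ over the walks $i=i_0\to i_1\to\dots\to i_t$ with $i_s$ in group $s$ for $s\ge1$. Then $Z_0\ge c_0$, and $Z_{\ell-1}$ counts walks from $i$ to $j$.

Given the earlier groups, $Z_t$ is a sum of independent nonnegative terms, one for each agent of group $t$, each with mean $r^2Z_{t-1}$. The terms are $O(N^{t-1})$ if the earlier groups have at most $C_1N$ agents per cell. If also $Z_{t-1}\gtrsim N^{t-1}$, Chernoff's bound gives $Z_t\gtrsim N^t$ except with probability $e^{-cN}$. Use induction on $t$ and a union bound over $i,j$.
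\end{proof}

For a strongly connected configuration, let $\nu$ be the balancing weights scaled so that $\sum_id_i\nu_i=M^2$. Balance means
\begin{equation}\label{eq:balance}
\sum_{i\to j}\nu_i(v_i-v_j)=0\qquad\text{for all }v,
\end{equation}
where the sum is over all links. The \emph{mass} of a cell $Q$ is $\mass(Q)=\sum_{i\in Q}d_i\nu_i$. The masses have average one. Two regular configurations $\omega,\omega'$ are \emph{neighbours at the cell $R$} if one arises from the other by adding one agent in $R$. Primes denote quantities of $\omega'$.

\begin{lem}\label{lem:harnack}
In a regular configuration, adjacent cells have comparable masses, and $\nu_i\asymp\mass(Q)/N^2$ for $i\in Q$. For neighbours $\omega,\omega'$, we have $\nu_i'\asymp\nu_i$ for every common agent $i$.
\end{lem}
\begin{proof}
The vector $(d_i\nu_i)$ is stationary for the simple random walk. Let $j\in Q$, and let $Q'$ be equal or adjacent to $Q$. Stationarity over $\ell$ steps gives $d_j\nu_j\gtrsim\mass(Q')/N$. Summing over $j\in Q$ gives $\mass(Q)\gtrsim\mass(Q')$. Stationarity over one step then gives $d_j\nu_j\lesssim\mass(Q)/N$.

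Let $z$ be the extra agent. At a common agent not linked with $z$ in either direction, $\nu'/\nu$ is a weighted mean of its values at the in-neighbours. By strong connectivity, its maximum and minimum are attained at agents linked with $z$. On those agents it is constant up to a bounded factor, by the first part. Hence it is constant up to a bounded factor everywhere, and the normalization makes it comparable to one.
\end{proof}

\subsection{Energy}

For a function $u$ on the agents, let $\bar u(Q)$ be its mean over $Q$, and let $u_i^\circ=u_i-\bar u(Q)$ for $i\in Q$. An \emph{edge field} is a function on oriented lattice edges that changes sign when the edge is reversed. Inner products count each edge once. We write $\nabla$ for the lattice gradient, and $|g|_Q$ for the sum of $|g(e)|$ over edges near a cell or lattice face $Q$. Define
\begin{gather*}
a(u,v)=\sum_{i\to j}\nu_iu_i(v_i-v_j),\qquad \pi(u)=M^{-2}\sum_id_i\nu_iu_i,\\
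\En(u)=\frac1N\sum_i(u_i^\circ)^2+\|\nabla\bar u\|^2,\qquad e_Q(u)^2=\frac1N\sum_{i\text{ near }Q}(u_i^\circ)^2+|\nabla\bar u|_Q^2.
\end{gather*}
Then $\sum_Qe_Q(u)^2\lesssim\En(u)$, and $a(u,v)=0$ if $u$ or $v$ is constant.

\begin{lem}\label{lem:energy}
Suppose that a regular configuration has all masses in $[1/b_0,b_0]$. With constants that also depend on $b_0$, we have $a(u,u)\asymp\En(u)$. If $\pi(u)=0$, then
\begin{equation}\label{eq:poincare}
\|\bar u\|^2\lesssim M^2\En(u),\qquad\|\bar u\|_\infty^2\lesssim\En(u)\log M.
\end{equation}
\end{lem}
\begin{proof}
By \eqref{eq:balance} and Lemma \ref{lem:harnack}, $a(u,u)=\frac12\sum_{i\to j}\nu_i(u_i-u_j)^2\asymp N^{-2}\sum_{i\to j}(u_i-u_j)^2$. This is $O(\En(u))$ because links are short. Conversely, Jensen's inequality bounds $\En(u)$ by $CN^{-2}\sum(u_i-u_j)^2$, summed over pairs in equal or adjacent cells. Expand each difference along a walk of length $\ell$ and average over these walks. Each link lies on $O(N^{\ell-1})$ walks, so $\En(u)\lesssim a(u,u)$.

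The lattice Laplacian has eigenvalues comparable to $\|k\|^2/M^2$, for integer vectors $k$ with $\|k\|_\infty\le M/2$. Its gap is thus of order $M^{-2}$, and the diagonal entries of its pseudoinverse are $O(\log M)$. This proves \eqref{eq:poincare} for $\bar u$ minus its lattice mean. By Cauchy--Schwarz, that mean differs from $\pi(u)$ by $O(\En(u)^{1/2})$.
\end{proof}

For a linear functional $l$ that vanishes on constants, let $\|l\|_*=\sup_u|l(u)|/\En(u)^{1/2}$. By Lemma \ref{lem:energy}, each of the equations $a(u,\cdot)=l$ and $a(\cdot,u)=l$ has a solution, unique up to a constant, and $\En(u)\lesssim\|l\|_*^2$. Define a matrix $K$ on edge fields by
\begin{equation}\label{eq:K}
Kg=\nabla\bar u,\qquad\text{where }a(u,v)=\ip g{\nabla\bar v}\text{ for all }v.
\end{equation}
Under the hypotheses of Lemma \ref{lem:energy}, $\|K\|_2\lesssim1$. The transpose $K^T$ is obtained by exchanging the two arguments of $a$.

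\subsection{The stream function}

Route each link $i\to j$ along the shortest lattice path $\Gamma_{ij}$ from the cell of $i$ to the cell of $j$ that moves first horizontally and then vertically. Let $J$ be the edge field obtained by sending flow $\nu_i$ along each $\Gamma_{ij}$. It is divergence-free by \eqref{eq:balance}. Hence
\[
J=J_0+\curl^T\Psi,
\]
where $J_0$ is a constant field, $\Psi$ is a function of mean zero on the lattice faces, and $\curl g(F)$ is the sum of $g$ around the face $F$.

We call the following $2M^2+2$ numbers the \emph{observables}: the values $\mass(Q)-1$, the values $\Psi(F)$, and the two components of $MJ_0$. Let $S$ be the largest of their absolute values. Each observable of the last two kinds equals $\ip Jg$ for a deterministic field $g$ with
\begin{equation}\label{eq:g}
\|g\|^2\lesssim\log M,\qquad\sum_F|\curl g(F)|\le2.
\end{equation}
For $\Psi(F)$, take $g=\curl^T(\curl\curl^T)^{-1}(1_F-M^{-2})$, noting that $\curl\curl^T$ is the lattice Laplacian on faces. For $MJ_0$, take $g=1/M$ on the edges of one direction.

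For a cell function $U$, let $U(e)$ be its mean over the two ends of the edge $e$. On a face with corner $Q$, we have $\curl(Ug)(F)=U(Q)\curl g(F)+O(|\nabla U|_F|g|_F)$. Therefore
\begin{equation}\label{eq:stream1}
|\ip J{Ug}|\lesssim|J_0|\,\|U\|\,\|g\|+\sum_F|\Psi(F)|\big(|\nabla U|_F|g|_F+\|U\|_\infty|\curl g(F)|\big),
\end{equation}
where $|J_0|$ is the length of the constant vector. If $g=\nabla V$, we may subtract the mean of $U$, and obtain
\begin{equation}\label{eq:stream2}
|\ip J{U\nabla V}|\lesssim M|J_0|\,\|\nabla U\|\,\|\nabla V\|+\sum_F|\Psi(F)|\,|\nabla U|_F|\nabla V|_F.
\end{equation}
Both bounds hold for any divergence-free field in place of $J$.

Finally, let $U,V$ be arbitrary cell functions, and write $u=U+u^\circ$ and $v=V+v^\circ$. Applying \eqref{eq:balance} to the product $uv^\circ$ gives
\begin{equation}\label{eq:split}
a(u,v)=\sum_{i\to j}\nu_ib_{ij}-\ip J{U\nabla V},\qquad b_{ij}=(u_j-u_i)v_j^\circ-\sum_{e\in\Gamma_{ij}}(u_i-U(e))\nabla V(e).
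\end{equation}
Here $|b_{ij}|\le s_{ij}(u)s_{ij}(v)$, where $s_{ij}(u)=|u_i^\circ|+|u_j^\circ|+\sum_{e\in\Gamma_{ij}}|\nabla U(e)|$. Taking $U=\bar u$ and $V=\bar v$, we find under the hypotheses of Lemma \ref{lem:energy} that
\begin{equation}\label{eq:bounded}
|a(u,v)|\lesssim(1+S)\,\En(u)^{1/2}\En(v)^{1/2}.
\end{equation}

\section{The effect of one agent}

For a fixed regular $\omega$, let $\sup_R$ denote the supremum over its neighbours $\omega'$ at $R$. An empty supremum is zero.

\begin{lem}\label{lem:sens}
Let $\omega$ be regular with masses in $[1/b_0,b_0]$, and put $\Delta=(1+S)^2N^{-2}\log M$. With constants that also depend on $b_0$, every observable $\phi$ and every unit edge field $g$ satisfy
\[
\sum_R\sup\nolimits_R|\phi'-\phi|^2\lesssim\Delta,\qquad\sum_R\sup\nolimits_R\big(\|(K'-K)g\|^2+\|(K'-K)^Tg\|^2\big)\lesssim\Delta.
\]
\end{lem}
\begin{proof}
Let $z\in R$ be the extra agent. If $z$ belongs to $\omega$, define $\nu_z'=d_z^{-1}\sum_{i\to z}\nu_i'$. In both cases the $\nu'$-flow into $z$ equals the $\nu'$-flow out of $z$. All weights are comparable to $N^{-2}$ by Lemma \ref{lem:harnack}. Put $\varrho_i=\nu_i'/\nu_i-1$ for $i\in\omega$.

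\emph{Step 1: linear functionals of $\varrho$.} By \eqref{eq:balance} in both configurations, $a(\varrho,v)$ equals, up to sign, the sum of $\nu_i'(v_i-v_j)$ over the $O(N)$ links at $z$. The value $v_z$ cancels from this sum, and constants contribute zero. Thus $|a(\varrho,v)|\lesssim e_R(v)/N$. Given a functional $l$ that depends only on $\omega$ and vanishes on constants, choose $v$ with $a(\cdot,v)=l$. Then
\begin{equation}\label{eq:functional}
\sum_R\sup\nolimits_R\,l(\varrho)^2\lesssim\En(v)/N^2\lesssim\|l\|_*^2/N^2.
\end{equation}
The links at $z$ carry total flow $O(1/N)$, so the normalization gives $|\pi(\varrho)|\lesssim1/(NM^2)$.

\emph{Step 2: weights and masses.} The balance equations at an agent $j\in\omega$ give
\begin{equation}\label{eq:meanvalue}
\varrho_j=\sum_{i\to j}\frac{\nu_i}{d_j\nu_j}\varrho_i+O\big(1_{\{j\text{ near }R\}}/N\big).
\end{equation}
The coefficients are $O(1/N)$ and sum to one. By \eqref{eq:poincare}, the functional $u\mapsto\sum_{i\to j}\nu_i(u_i-\pi(u))/(d_j\nu_j)$ has squared norm $O(\log M)$. Hence \eqref{eq:functional} gives $\sum_R\sup_R\varrho_j^2\lesssim\Delta$ for each $j$. Equation \eqref{eq:meanvalue} also gives
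\[
\max_{j\in Q}\varrho_j^2\lesssim N^{-1}\sum_{i\text{ near }Q}\varrho_i^2+N^{-2}1_{\{Q\text{ near }R\}}.
\]
Consequently, for every cell $Q$,
\begin{equation}\label{eq:rho}
\sum_R\sup\nolimits_R\max_{j\in Q}\varrho_j^2\lesssim\Delta.
\end{equation}
This proves the claim for the masses, since $|\mass'(Q)-\mass(Q)|\lesssim\max_{j\in Q}|\varrho_j|+1_{\{Q\text{ near }R\}}/N$.

\emph{Step 3: the other observables.} Let $g$ be one of the fields in \eqref{eq:g}, and put $l_g(u)=\sum_{i\to j}\nu_iu_i\sum_{e\in\Gamma_{ij}}g(e)$. Then
\[
\ip{J'-J}g=l_g(\varrho-\pi(\varrho))+\pi(\varrho)\ip Jg+O(|g|_R/N).
\]
The squares of the last two terms have sum $O(\Delta)$ over $R$. Replacing $u_i$ by $\bar u(e)$ shows that $l_g(u)=\ip J{\bar ug}+O(\En(u)^{1/2}\|g\|)$. By \eqref{eq:poincare}, \eqref{eq:g} and \eqref{eq:stream1}, the functional $u\mapsto l_g(u-\pi(u))$ has squared norm $O((1+S)^2\log M)$. Now apply \eqref{eq:functional}.

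\emph{Step 4: the matrix $K$.} Take unit fields $g,\tilde g$. Let $u$ solve \eqref{eq:K} in $\omega'$ with field $\tilde g$, and let $v$ solve the transposed problem in $\omega$ with field $g$. Let $U,V$ be their cell means in their own configurations, so that $\nabla U=K'\tilde g$ and $\nabla V=K^Tg$. Put $u^\circ=u-U$ and $v^\circ=v-V$, and extend the function that is undefined at $z$ by its cell mean. Write
\[
\hat e_Q(u)=e_Q(u)+|\tilde g|_Q,\qquad\hat e_Q(v)=e_Q(v)+|g|_Q.
\]
Both sequences have square sum $O(1)$. Testing the equation that contains $z$ with the indicator of $z$ gives $|u_z^\circ|\lesssim\hat e_R(u)$ and $|v_z^\circ|\lesssim\hat e_R(v)$.

Including or omitting $z$ changes the means over $R$ by $O(|u_z^\circ|/N)$ and $O(|v_z^\circ|/N)$. Testing each equation with the other solution therefore gives
\[
\ip g{(K'-K)\tilde g}=a(u,v)-a'(u,v)+O\big(\hat e_R(u)\hat e_R(v)/N\big).
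\]
Apply \eqref{eq:split} to both forms with the same $U,V$. A common link contributes $-\nu_i\varrho_ib_{ij}$. The links at $z$ contribute $O(\hat e_R(u)\hat e_R(v)/N)$ in total. The remaining term is bounded by \eqref{eq:stream2} for $J'-J$. Thus
\begin{equation}\label{eq:Kdiff}
|\ip g{(K'-K)\tilde g}|\lesssim\sum_Qt_R(Q)\,\hat e_Q(u)\hat e_Q(v)+M|J_0'-J_0|,
\end{equation}
where
\[
t_R(Q)=\sup\nolimits_R\Big(\max_{j\in Q}|\varrho_j|+\sum_{F\text{ near }Q}|\Psi'(F)-\Psi(F)|\Big)+1_{\{Q=R\}}/N.
\]
Steps 2 and 3 give $\sum_Rt_R(Q)^2\lesssim\Delta$ for every $Q$. By Cauchy--Schwarz and a supremum over $\tilde g$,
\[
\|(K'-K)^Tg\|^2\lesssim\sum_Qt_R(Q)^2\hat e_Q(v)^2+M^2|J_0'-J_0|^2.
\]
The numbers $\hat e_Q(v)$ do not depend on $\omega'$, so summing over $R$ gives $O(\Delta)$. For $(K'-K)g$, solve \eqref{eq:K} in $\omega$ and the transposed problem in $\omega'$. The derivation of \eqref{eq:Kdiff} is unchanged, and now $u$ is the function that does not depend on $\omega'$.
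\end{proof}

\section{Proof of Theorem \ref{thm:network}}

We use the polynomial Efron--Stein inequality for matrices.

\begin{prop}[{\cite[Theorem 4.2]{paulin}}]\label{prop:ES}
Let $H(\omega)$ be a bounded Hermitian matrix function of $n$ independent variables. Let $\omega^{(j)}$ arise by resampling the $j$th variable, and put $\mathcal V=\frac12\sum_j\E[(H(\omega)-H(\omega^{(j)}))^2\mid\omega]$. For every integer $p\ge1$,
\[
\E\tr(H-\E H)^{2p}\le(4p)^p\,\E\tr\mathcal V^p.
\]
\end{prop}

\begin{lem}\label{lem:conc}
Let $H$ map configurations to Hermitian matrices of a fixed size at most $n$, with $\|H\|_2\le c_H$. Suppose that for every regular $\omega$ and every unit vector $g$,
\[
\sum_R\sup\nolimits_R\|(H'-H)g\|^2\le c_H^2N^{-2}\log M.
\]
Then for $n$ random agents, $\|H-\E H\|_2\le Cc_H\theta$ with probability at least $1-n^{-10}$.
\end{lem}
\begin{proof}
We may take $c_H=1$. Resampling agent $j$ is a deletion followed by an insertion. Let $\mathcal B_j$ be the event that one of the three configurations involved is not regular.

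First consider the contribution to $\ip g{\mathcal Vg}$ from outside these events. The deletions contribute $O(N^{-1}\log M)$, because each cell has $O(N)$ agents. Each insertion falls in a uniformly random cell, so it contributes at most $M^{-2}N^{-2}\log M$. Since $n/M^2\lesssim N$,
\[
\|\mathcal V\|_2\lesssim N^{-1}\log M+\sum_j\Pr(\mathcal B_j\mid\omega).
\]
Take $p=\lceil10\log n\rceil$. By Jensen's inequality and Lemma \ref{lem:regular}, the $p$th moment of the last sum is at most $Cn^{p+2}e^{-cN}$. This is at most $n^{-p}$, because $N\ge C\log^2n$. Hence $\E\tr\mathcal V^p\le n(CN^{-1}\log M)^p$. Proposition \ref{prop:ES} and Markov's inequality give the claim.
\end{proof}

\emph{Step 1: a cutoff.} Put $s=100\log M$ and
\[
\Phi=\frac1s\log\sum_\phi(e^{s\phi}+e^{-s\phi}),
\]
where the sum is over the observables. Then $S\le\Phi\le S+0.05$. Let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, equal to $1$ on $[0,0.3]$ and to $0$ on $[0.4,\infty)$. On regular configurations define
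\[
H_\phi=\chi(\Phi)\phi,\qquad H_K=\mathrm i\,\chi(\Phi)(K-K^T),
\]
and set both to zero elsewhere. We claim that they satisfy Lemma \ref{lem:conc} with $c_H=O(1)$.

They are bounded, because $\chi(\Phi)\neq0$ forces $S\le1/2$. Fix a regular $\omega$. All differences vanish unless $\omega$ or one of its neighbours has $\Phi\le1/2$. In that case Lemma \ref{lem:harnack} shows that $\omega$ satisfies the hypothesis of Lemma \ref{lem:sens} with $b_0=O(1)$. That lemma gives $S\le1/2+C(1+S)\sqrt{\log M}/N$, so $S\le1$. It also gives $s|\phi'-\phi|\lesssim1$ for every neighbour. The mean value theorem now yields
\[
|\Phi'-\Phi|\lesssim\sum_\phi c_\phi|\phi'-\phi|,
\]
where $c_\phi\propto e^{s\phi}+e^{-s\phi}$ is a probability vector that depends only on $\omega$. By Jensen's inequality,
\begin{equation}\label{eq:Phi}
\sum_R\sup\nolimits_R|\Phi'-\Phi|^2\lesssim N^{-2}\log M.
\end{equation}
The claim follows from \eqref{eq:Phi} and Lemma \ref{lem:sens}.

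\emph{Step 2: the means vanish.} The law of the configuration is invariant under translations by whole cells, and under the reflection $(\xi,\tau)\mapsto(-\xi,\iota\tau)$. Almost surely these maps preserve the graph, regularity and $\Phi$, and carry routes to routes. The observables $\mass(Q)-1$ sum to zero and are permuted transitively by translations. The same holds for $\Psi(F)$. Reflection changes the sign of $J_0$. Hence $\E H_\phi=0$ for every $\phi$.

By \eqref{eq:K}, $K=\nabla G\nabla^T$ for a unique matrix $G$ on cells with zero row and column sums. The above maps conjugate $G$ by the corresponding permutations of cells. So $\E[1_{\rm regular}\chi(\Phi)G]$ is a convolution with an even kernel, and is therefore symmetric. This gives $\E H_K=0$.

\emph{Step 3: removing the cutoff.} Keep $r$ and $M$ fixed. Let $\omega_t$ consist of the first $t$ agents of an infinite independent sequence. Steps 1 and 2 apply to every $t\ge n$, with $N$ replaced by $tr^2$, since $\log t/\sqrt{tr^2}\le\theta$. By Lemmas \ref{lem:regular} and \ref{lem:conc} and a union bound, the following holds with probability at least $1-n^{-3}$. For every $t\ge n$, both $\omega_t$ and $\omega_{t-1}$ are regular with parameter $tr^2$, and $|H_\phi(\omega_t)|\le0.1$ for every $\phi$. On this event,
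\begin{equation}\label{eq:descent}
\Phi(\omega_t)\le0.3\ \Longrightarrow\ \Phi(\omega_t)\le0.15\ \Longrightarrow\ \Phi(\omega_{t-1})\le0.3.
\end{equation}
The first implication holds because $\chi(\Phi)=1$, and the second follows from \eqref{eq:Phi}.

It remains to start this descent. By Lemma \ref{lem:harnack}, every regular configuration has masses in $[C^{-M},C^M]$, and its observables are bounded in terms of $M$. By Lemma \ref{lem:sens}, the function $\phi1_{\rm regular}$ therefore satisfies Lemma \ref{lem:conc} with a constant $c_H$ that depends on $M$ but not on $t$. Its mean is zero, as in Step 2. Thus $S(\omega_t)\to0$ in probability as $t\to\infty$, and almost surely $\Phi(\omega_t)\le0.3$ for some $t\ge n$.

Now \eqref{eq:descent} gives $\Phi(\omega_n)\le0.3$. Applying Lemma \ref{lem:conc} also to $H_K$, we conclude that with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:event}
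\omega_n\text{ is regular},\qquad S\le0.3,\qquad\|K-K^T\|_2\lesssim\theta.
\end{equation}

\emph{Step 4: the three conclusions.} Assume \eqref{eq:event}. Since $\nu=(M^2/n)w^*$ and $M^2/n\asymp1/N$, part (a) follows from Lemma \ref{lem:harnack} and part (b) from Lemma \ref{lem:energy}.

For (c), use the inner product $(u,v)=(M^2/n)u^Tv$, for which $a(u,v)=(v,\Lap u)$. Write $T=T_\lambda$. Since $\|T\|_2\le1$, we may assume $\lambda\le1$. With $\Lap^+$ the pseudoinverse, the resolvent identity gives
\begin{equation}\label{eq:resolvent}
T-T^T=\lambda(I-T)\big(\Lap^+-(\Lap^+)^T\big)(I-T^T).
\end{equation}
Let $\varphi_1,\varphi_2$ be unit vectors for this inner product. For $j=1,2$, put $v_j=(\lambda I+\Lap^T)^{-1}\varphi_j$ and $\psi_j=(I-T^T)\varphi_j=\Lap^Tv_j$. Testing the equation for $v_j$ with $v_j$ gives $a(v_j,v_j)\le1/\lambda$. By \eqref{eq:bounded},
\[
|(\psi_j,u)|=|a(u,v_j)|\lesssim(\En(u)/\lambda)^{1/2}.
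\]
Applying this to functions that are constant on cells, we can write
\[
(\psi_j,u)=\ip{g_j}{\nabla\bar u}+(\psi_j,u^\circ),\qquad\|g_j\|\lesssim\lambda^{-1/2}.
\]
The second functional has $\|\cdot\|_*$-norm $O(1)$, because $(\psi_j,\psi_j)\le4$. The number $(\psi_1,\Lap^+\psi_2)$ is the value of $(\psi_1,\cdot)$ at the solution of $a(u,\cdot)=(\psi_2,\cdot)$. Expanding both functionals and using Lemma \ref{lem:energy} gives
\[
(\psi_1,\Lap^+\psi_2)=\ip{g_1}{Kg_2}+O(\lambda^{-1/2}).
\]
The same holds with the indices exchanged. By \eqref{eq:event} and \eqref{eq:resolvent},
\[
|(\varphi_1,(T-T^T)\varphi_2)|\lesssim\lambda(\theta/\lambda+\lambda^{-1/2})=\theta+\sqrt\lambda.
\]
This proves Theorem \ref{thm:network}. \qed

\section{Proof of Theorem \ref{thm:average}}

We first analyze \eqref{eq:inner} for a deterministic matrix.

\begin{lem}\label{lem:poly}
Let $g>0$ and $C_2\ge1$. Suppose that a real matrix $A$ satisfies, for all real $v$ and all $\lambda>0$,
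\[
v^TAv\ge\max\{g\|v\|^2,2\|Av\|^2\},\qquad\lambda\big\|(\lambda I+A)^{-1}-(\lambda I+A^T)^{-1}\big\|_2\le\frac\alpha{40}+C_2\sqrt\lambda.
\]
If $4\eta\le(50C_2)^{-8}$ and $\delta^{2-\alpha}\le\eta g/8$, then $\|q_B(A)\|_2\le C\sigma^B/(\delta\eta g^2)$ for an absolute constant $C$.
\end{lem}
\begin{proof}
The hypotheses give $g\le1/2$ and $\gamma\le g/4$. Put $u=\sigma s$ and
\[
Z(u)=-\frac{(1-u)^{2-\alpha}}{u(1-\bar\eta u)}.
\]
Multiplying \eqref{eq:inner} by $s^{b+1}$ and summing gives, for small $s$,
\begin{equation}\label{eq:generating}
\sum_{b\ge0}q_b(A)s^b=\frac{\beta(s)}{1-s}\Big[u(1-\bar\eta u)\big(A-(\gamma+Z(u))I\big)\Big]^{-1}.
\end{equation}
The bracket equals $I$ at $u=0$. We show that it is invertible for $|u|\le1$.

\emph{Step 1: two resolvent bounds.} The numerical range of $A$ lies in $\mathcal N=\{z:\re z\ge g,\ |z-1/4|\le1/4\}$. Hence $\|(A-zI)^{-1}\|_2\le1/\operatorname{dist}(z,\mathcal N)$ outside $\mathcal N$.

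Next let $z=\lambda e^{\mathrm i\psi}$ with $\lambda>0$ and
\begin{equation}\label{eq:angle}
\alpha/10+4C_2\sqrt\lambda\le|\psi|\le\pi/2.
\end{equation}
With $T=\lambda(\lambda I+A)^{-1}$, we have
\[
A-zI=(1+e^{\mathrm i\psi})(\lambda I+A)\big((1+e^{\mathrm i\psi})^{-1}I-T\big).
\]
Here $|\im(1+e^{\mathrm i\psi})^{-1}|=\frac12\tan(|\psi|/2)\ge|\psi|/4$. Points in the numerical range of $T$ have imaginary part at most $\|T-T^T\|_2/2\le|\psi|/8$ in absolute value. So $\|(A-zI)^{-1}\|_2\le8/(\lambda|\psi|)\le2\lambda^{-3/2}$. In particular, the spectrum of $A$ lies in
\[
\Sigma=\{z\in\mathcal N:|\arg z|<\alpha/10+4C_2\sqrt{|z|}\}.
\]

\emph{Step 2: the unit circle.} We claim that for $|u|=1$, the point $z=\gamma+Z(u)$ lies outside $\Sigma$ and satisfies $\|(A-zI)^{-1}\|_2\le Cg^{-2}$. If $\re Z\le g/2$, then $\operatorname{dist}(z,\mathcal N)\ge g/4$, which suffices. Otherwise
\[
g/2\le|Z|\le|z|\le\tfrac32|Z|,\qquad\re z\le\tfrac32\re Z.
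\]
By conjugation, take $u=e^{\mathrm it}$ with $0<t\le\pi$. Put $d=|1-u|$, $d'=|1-\bar\eta u|$ and $\vartheta=-\arg(1-\bar\eta u)\in[0,\pi/2)$. Direct computation gives
\begin{gather*}
d'^2=\eta^2+\bar\eta d^2,\qquad d'\cos\vartheta=\eta+\bar\eta d^2/2,\qquad d'\sin\vartheta=\bar\eta\sin t,\\
|Z|=d^{2-\alpha}/d',\qquad\arg Z=\alpha(\pi-t)/2+\vartheta\in[0,3\pi/4).
\end{gather*}
Since $\re Z>0$, we have $\arg Z<\pi/2$.

Suppose first that $d^2\ge4\eta$. Then $\frac34d\le d'\le d$, so $\cos\vartheta\le\min\{d,1\}\le|Z|$. Thus $\re Z\le|Z|^2$ and $\re z\le\frac32|z|^2$. It follows that
\[
|z-1/4|^2\ge1/16+|z|^2/4\ge(1+g^2)/16,
\]
so $\operatorname{dist}(z,\mathcal N)\ge g^2/12$.

Suppose now that $d^2<4\eta$, and put $x=d/d'$. Then $t<\pi/3$ and $\sin\vartheta\ge x/2$. Hence $\arg Z\ge\alpha+x/2$ and
\[
\arg z\ge\tfrac23\sin(\arg Z)\ge(\alpha+x)/5.
\]
Also $d'\le2\sqrt\eta$ and $|Z|=x^{2-\alpha}d'^{\,1-\alpha}$. The weighted AM--GM inequality gives $x^{1-\alpha/2}\le x+\alpha$. Therefore $\sqrt{|Z|}\le(x+\alpha)(4\eta)^{1/8}$, and $4C_2\sqrt{|z|}\le(\alpha+x)/10$. So \eqref{eq:angle} holds, and the claim is proved.

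\emph{Step 3: the open disc.} On the upper unit semicircle $\im Z\ge0$, by the formula for $\arg Z$. On the real diameter, away from zero, $\im Z=0$. Near zero, $Z+1/u$ is analytic with real coefficients, and $\im(-1/u)>0$ when $\im u>0$. The minimum principle gives $\im Z>0$ in the upper half-disc. For real $u\neq0$ in the disc, either $Z<0$ or $Z\ge1$. Hence $\gamma+Z$ omits the value $g\in\Sigma$ on the punctured disc.

The set of values in $\Sigma$ that $\gamma+Z$ takes there is open in $\Sigma$, by the open mapping theorem. It is closed in $\Sigma$, by Step 2 and the pole at zero. The set $\Sigma$ is connected, since each of its points can be rotated within $\Sigma$ to the segment $[g,1/2]$. So $\gamma+Z$ omits all of $\Sigma$.

Since $\beta(1)=0$, the right side of \eqref{eq:generating} is thus analytic for $|s|<1/\sigma$ and continuous up to the boundary. On the boundary, $|\beta(s)|\le5$, $|1-s|\ge\delta$ and $|1-\bar\eta u|\ge\eta$. Cauchy's estimate and Step 2 complete the proof.
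\end{proof}

By Theorem \ref{thm:network}(a), there is a constant $C_3\ge1$ with $1/C_3\le p_i^*\le C_3$. Call $w$ \emph{admissible} if $1/(2C_3)\le d_iw_i\le2C_3$ for all $i$. For such $w$, put
\[
v_i=w_i^*/w_i\asymp1,\qquad\Theta=\diag(v)^{1/2},\qquad A=h\Theta^{-1}\Lap\Theta^{-1}.
\]
Then $h\Lap(w)=\Theta A\Theta^{-1}$, and $\Theta\one$ is a left and right null vector of $A$. We verify the hypotheses of Lemma \ref{lem:poly} on its orthogonal complement.

By balance and Cauchy--Schwarz, $\|\Lap u\|^2\le2C_3\,u^T\Lap u$. Hence $u^TAu\ge2\|Au\|^2$ once $h$ is a small enough constant. Theorem \ref{thm:network}(b) gives the other lower bound with $g=cr^2$.

For the symmetry condition, let $\lambda'=\lambda/h$, $T=T_{\lambda'}$ and $\tilde T=\lambda'(\lambda'\Theta^2+\Lap)^{-1}$. Then $\|\tilde T\|_2\lesssim1$ and $\lambda(\lambda I+A)^{-1}=\Theta\tilde T\Theta$. The matrices $\tilde T^{-1}$ and $T^{-1}$ have the same antisymmetric part, so
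\[
\tilde T-\tilde T^T=(\tilde TT^{-1})(T-T^T)(\tilde TT^{-1})^T,\qquad\tilde TT^{-1}=I+\tilde T(I-\Theta^2).
\]
Theorem \ref{thm:network}(c) now gives the required bound for large enough constants $C_*$ and $C_2$. We have $\alpha=C_*\theta\le1/2$ because $N\ge C\log^2n$. Fix $\eta$ as in Lemma \ref{lem:poly}. Since $(1+\alpha)(2-\alpha)\ge2$, the choice $\delta=c_*r^{1+\alpha}$ is allowed for small $c_*$. Thus every admissible $w$ satisfies
\begin{equation}\label{eq:projector}
\Big\|q_B(h\Lap(w))-\frac{v\one^T}{\one^Tv}\Big\|_2\le\epsilon_B:=Cr^{-6}e^{-\delta B},\qquad q_B(h\Lap(w))v=v.
\end{equation}

The weights $w^0$ are admissible, with $v=p^*$. Since $p^k-p^*\perp\one$, \eqref{eq:projector} gives $\|p^k-p^*\|\lesssim\sqrt n\,\epsilon_B^k$. As $r^{-2}\le n$, condition \eqref{eq:B} makes $\sqrt n\,\epsilon_B$ an arbitrarily small constant multiple of $\epsilon$. Every $w^{k+1}$ is then admissible, and its vector $v$ satisfies $\|v-\one\|_\infty\lesssim\sqrt n\,\epsilon_B^{k+1}$. A second use of \eqref{eq:projector} gives
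\[
\|W_k-\Pi\|_2\lesssim\epsilon_B+\|v-\one\|_\infty,\qquad\|W_k\one-\one\|=\|(W_k-I)(\one-v)\|\lesssim\sqrt n\,\|v-\one\|_\infty.
\]
These imply the two stated bounds. Finally, $D\asymp1/r$, and $r^{-\alpha}\le\exp(C_*\log^2n/\sqrt N)$ is bounded when $N\ge\log^4n$. \qed

\section{Proof of Theorem \ref{thm:admm}}

Apply Theorem \ref{thm:average} with $\epsilon=1/(10+10\sqrt\kappa)$. Let $\prox$ be the proximal map of $f/\rho$. For $\rho=\sqrt{\mu L}$, the map $2\prox-I$ is Lipschitz with constant $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ \cite[Theorem 1]{giselsson}. Since $2\Pi-I$ is orthogonal, the map
\[
\mathcal D(U)=\tfrac12U+\tfrac12(2\Pi-I)(2\prox(U)-U)=(2\Pi-I)\prox(U)+(I-\Pi)U
\]
is Lipschitz with constant $1-10\epsilon$. Its fixed point is $U^*=X^*-A^*/\rho$, and $\prox(U^*)=X^*$.

Because $\one^TW_k=\one^T$, we have $\Pi Y^k=\Pi X^k$ and $\Pi A^k=0$. Put $U^k=\Pi Y^k-A^k/\rho$ and $Y_\perp^k=(I-\Pi)Y^k$. Algorithm \ref{alg} becomes
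\begin{gather*}
X^{k+1}=\prox(U^k+Y_\perp^k),\qquad Y_\perp^{k+1}=(W_k-\Pi)X^{k+1},\\
U^{k+1}=(2\Pi-I)X^{k+1}+(I-\Pi)U^k+Y_\perp^{k+1}.
\end{gather*}
Define
\[
V_k=\|U^k-U^*\|+4\|Y_\perp^k\|+4^{-k}\|X^*\|.
\]
Since $\prox$ is nonexpansive, $\|X^{k+1}-X^*\|\le\|U^k-U^*\|+\|Y_\perp^k\|$. Theorem \ref{thm:average} then gives
\[
\|Y_\perp^{k+1}\|\le\epsilon\|X^{k+1}-X^*\|+\epsilon4^{-k}\|X^*\|\le\epsilon V_k.
\]
Also $\|U^{k+1}-\mathcal D(U^k)\|\le\|Y_\perp^k\|+\|Y_\perp^{k+1}\|$. Using $1-10\epsilon\ge1/2$, we obtain
\[
V_{k+1}\le(1-10\epsilon)V_k+5\|Y_\perp^{k+1}\|\le(1-5\epsilon)V_k\le\Big(1-\frac1{4\sqrt\kappa}\Big)V_k.
\]
We have $\|X^{k+1}-X^*\|\le V_k$ and $\|A^k-A^*\|/\rho=\|(I-\Pi)(U^k-U^*)\|\le V_k$, while $V_0\le2\|X^*\|+\|A^*\|/\rho$. Each iteration uses $2B$ rounds, which gives the stated count. \qed

\end{document}
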